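\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Fone}{\ensuremath{\mathrm{F}_1}}
\newcommand{\tG}{t_{\mathrm{G}}}
\newcommand{\shift}{\ensuremath{\mathsf{sh}}}
\newcommand{\combine}{\ensuremath{\mathsf{comb}}}
\newcommand{\labelx}{\ensuremath{\mathsf{label}}}
\newcommand{\nolabel}{\ensuremath{\mathsf{nolabel}}}
\newcommand{\dyna}{\mathit{dyna}}
\newcommand{\oracle}{\mathit{oracle}}
\newcommand{\leftr}{\mathit{left}}
\newcommand{\nextb}{\mathit{next}}
\newcommand{\nitem}[3]{\langle #1,\; #2,\; #3\rangle}
\newcommand{\br}[3]{{}_{#2}\mathrm{#1}_{#3}}
\newcommand{\m}{\,|\,}

\title{Every Span Is Decided Once:\\
A Short Optimality Proof for the Structure-Label Dynamic Oracle}
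\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic oracles tell a transition-based parser how best to continue after
a mistake. For span-based constituency parsing, \citet{cross2016} showed
that a simple rule returns exactly the actions that preserve the best
attainable \Fone. Their argument, like later ones for related parsers,
tracks the gold brackets that can still be built. We give a short,
complete proof of the same theorem that needs no analysis of
reachability. In any parse, the brackets over each span are decided once
and for all by a single step, and the rule allows precisely the steps that
decide nothing wrongly. Both directions of the theorem follow at once.
\end{abstract}

\section{Introduction}

A greedy parser will make mistakes, so it is useful to train it on
configurations from which the gold tree can no longer be obtained. This
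requires a \emph{dynamic oracle}, a function that returns the best actions
in any configuration \citep{goldberg2012,goldberg2013}.
\citet{cross2016} gave such an oracle for their structure-label
constituency parser. Their main theorem says that it is exact for \Fone:
each action it returns preserves the best attainable score, and each
other action lowers that score.

The oracle is easy to state, but its justification is longer. The
original argument describes the reachable gold brackets, shows by
induction that they can all be built together, shows that the resulting
tree is the unique optimum, and determines which actions change that
tree. This takes three lemmas, an auxiliary theorem and a corollary,
whose proofs are sketched or omitted. Later proofs for related systems
also go through reachability (Section~\ref{sec:related}).

To avoid this, we ask at which step each error is \emph{made}. A label
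action decides the span on top of the stack. A shift gives up a right
endpoint and a combine gives up a left endpoint, so each of them decides
that the remaining spans with that endpoint will stay empty. In this way
any parse, right or wrong, divides all the spans of the sentence among
its steps. Past errors are permanent, and the oracle's actions turn out
to be exactly those that add no new ones. We never have to exhibit a
sequence of actions that builds a given bracket, or show that several
brackets can be built together.

This paper contributes the following:
\begin{itemize}
\item A partition of the spans among the steps of a parse, which does not
depend on the gold tree (Section~\ref{sec:parser}).
\item A self-contained proof, from this partition, of the full theorem of
Cross and Huang (Section~\ref{sec:correctness}). Their accompanying claims
about precision, recall and amortized $O(1)$ time follow as well.
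\end{itemize}

\section{Parsing System}
\label{sec:parser}

Figure~\ref{fig:system} recalls the system of \citet{cross2016} for a
sentence $w_0\ldots w_{n-1}$. A \emph{span} is a pair $(a,b)$ of word
boundaries with $0\le a<b\le n$, covering $w_a\ldots w_{b-1}$. A
\emph{bracket} is a span together with a symbol. A \emph{configuration}
is a triple derivable from the axiom. It consists of a step count, a
stack of increasing boundaries, and a set of brackets. When the stack is
$\sigma\m i\m j$, where $\sigma$ may be empty, the \emph{top span} is
$(i,j)$.

Structural steps alternate with label steps. In a structural step,
\shift\ \emph{shifts} the word $w_j$ or \combine\ \emph{removes} the
boundary $i$. In a label step, \labelx-$X$ adds the brackets $X(i,j)$ of a
nonterminal or unary chain $X$ over the top span, or \nolabel\ adds
nothing.\footnote{A chain may be scored as one bracket or as one bracket
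per nonterminal; the proof is the same. Labels that add the same brackets
count as the same action, since \Fone\ cannot tell them apart. To count
repeated nonterminals in a chain, read sets of brackets as multisets.}
A \emph{run} is a sequence of steps from the axiom to the goal. Every
non-final configuration has a legal action, and any way of continuing
reaches the goal after a total of $n$ shifts, $n-1$ combines and $2n-1$
label steps.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
axiom & $\nitem{0}{[0]}{\emptyset}$ & \\
goal & $\nitem{4n-2}{[0,n]}{t}$ & \\
\shift & $\nitem{z}{\sigma\m j}{t}\vdash
          \nitem{z+1}{\sigma\m j\m j{+}1}{t}$ & $z$ even, $j<n$\\
\combine & $\nitem{z}{\sigma\m i\m j}{t}\vdash
          \nitem{z+1}{\sigma\m j}{t}$ & $z$ even, $\sigma$ nonempty\\
\labelx-$X$ & $\nitem{z}{\sigma\m i\m j}{t}\vdash
          \nitem{z+1}{\sigma\m i\m j}{t\cup X(i,j)}$ & $z$ odd\\
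\nolabel & $\nitem{z}{\sigma\m i\m j}{t}\vdash
          \nitem{z+1}{\sigma\m i\m j}{t}$ & $z$ odd, not the last step
\end{tabular}
\caption{The structure-label system of \citet{cross2016}.}
\label{fig:system}
\end{figure}

The proof rests on the following notion, illustrated in
Figure~\ref{fig:chart}.

\begin{definition}[deciding step]
In a run, span $(a,b)$ is \emph{decided} by the first step that removes
$a$, or shifts $w_b$, or is a label step with $(a,b)$ on top.
\end{definition}

\begin{lemma}
\label{lem:decide}
In any run, every span is decided, and the brackets over it never change
after its deciding step. The initial shift decides nothing, and a step
taken from stack $\sigma\m i\m j$ decides exactly these spans:
\[
\begin{array}{ll}
\text{label step:} & (i,j);\\
\shift\text{:} & (a,j)\ \text{ for } a\in\sigma;\\
\combine\text{:} & (i,b)\ \text{ for } b>j.
\end{array}
\]
\end{lemma}

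\begin{proof}
A run removes every boundary $0<a<n$, shifts every word, and ends with a
label step on $(0,n)$, so every span is decided. No span ends at $0$, so
shifting $w_0$ decides nothing.

Call $(a,b)$ \emph{passed} once $a$ has been removed or $w_b$ shifted. A
passed span is never on top again, since removed boundaries do not return
and the last boundary on the stack never decreases. Either structural
action passes the top span, which is the span of the preceding label
step. Hence no span has a label step after it is decided. This proves
that its brackets never change, and gives the first row.

It also shows that, just before a structural step, the decided spans are
the top span and the passed spans. A span $(a,j)$ is then passed iff
$a\notin\sigma\m i$, and a span $(i,b)$ is passed iff $b<j$. Excluding
these and $(i,j)$ gives the other two rows.
\end{proof}

\begin{figure}[t]
\centering
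\small
\begin{tabular}{cc}
\begin{tabular}{r|ll|l}
\hline
steps & \multicolumn{2}{l|}{actions} & resulting stack\\
\hline
1, 2   & \shift   & \labelx-NP & $[0,1]$\\
3, 4   & \shift   & \nolabel   & $[0,1,2]$\\
5, 6   & \shift   & \nolabel   & $[0,1,2,3]$\\
7, 8   & \shift   & \nolabel   & $[0,1,2,3,4]$\\
9, 10  & \combine & \nolabel   & $[0,1,2,4]$\\
11, 12 & \shift   & \labelx-NP & $[0,1,2,4,5]$\\
13, 14 & \combine & \nolabel   & $[0,1,2,5]$\\
15, 16 & \combine & \labelx-VP & $[0,1,5]$\\
17, 18 & \combine & \labelx-S  & $[0,5]$\\
\hline
\end{tabular}
&
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccccc}
$a\backslash b$ & 1 & 2 & 3 & 4 & 5\\
\hline
0 & \fbox{2} & 5 & 7 & 11 & \fbox{18}\\
1 &          & 4 & 7 & 11 & \fbox{16}\\
2 &          &   & 6 & 10 & 14\\
3 &          &   &   & 8  & \fbox{\bf 9}\\
4 &          &   &   &    & \fbox{12}
\end{tabular}}
\\
\rule{0pt}{3ex}(a) a run with one mistake & (b) the step deciding each span $(a,b)$
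\end{tabular}
\caption{A run on Cross and Huang's example \emph{I do like eating fish}.
The gold brackets are $\br{NP}{0}{1}$, $\br{NP}{4}{5}$, $\br{VP}{3}{5}$,
$\br{S}{3}{5}$, $\br{VP}{1}{5}$ and $\br{S}{0}{5}$, and their spans are
boxed. Only step~9 errs: by removing boundary~3 it decides that $(3,5)$
stays empty.}
\label{fig:chart}
\end{figure}

\section{Dynamic Oracle}
\label{sec:dyna}

We first recall what is required of an oracle and the rule that Cross and
Huang propose. We then prove that the two coincide.

\subsection{Preliminaries and Notations}

Fix a gold tree $\tG$, viewed as a set of brackets, and call the spans of
its brackets \emph{gold}. The span $(0,n)$ is gold, two gold spans that
share a word are nested, and the brackets over each gold span are those
of one label. The \emph{errors} of a bracket set $t$ are the elements of
the symmetric difference $t\mathbin{\triangle}\tG$. The harmonic mean of
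precision $|t\cap\tG|/|t|$ and recall $|t\cap\tG|/|\tG|$ is
\begin{equation}
\Fone(t)=\frac{2k}{2k+e},
\qquad\text{where } k=|t\cap\tG| \text{ and } e=|t\mathbin{\triangle}\tG|.
\label{eq:f1}
\end{equation}

\begin{definition}[oracle]
Let $\Fone(c)$ be the largest \Fone\ of a final tree derivable from
configuration $c$, and let $\tau(c)$ be the result of action $\tau$ in
$c$. Then
\[
\oracle(c)=\{\tau \text{ legal in } c \mid \Fone(\tau(c))=\Fone(c)\}.
\]
\end{definition}

\begin{definition}[next span]
Let $c=\nitem{z}{\sigma\m i\m j}{t}$ be non-final with $z$ even. Let
$\leftr(c)$ be the set of gold spans $(a,b)\ne(i,j)$ with
$a\in\sigma\m i$ and $b\ge j$, and let $\nextb(c)$ be its smallest member.
\end{definition}

This is well defined: $\leftr(c)$ includes $(0,n)$, and its members are
nested because they all contain $(i,j)$.

\subsection{Structural and Label Oracles}

For a structural step with top span $(i,j)$ and $\nextb(c)=(p,q)$, the
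rule of \citet{cross2016} is
\begin{equation}
\dyna(c)=
\begin{cases}
\{\shift\} & \text{if $p=i$ and $q>j$,}\\
\{\combine\} & \text{if $p<i$ and $q=j$,}\\
\{\shift,\combine\} & \text{if $p<i$ and $q>j$.}
\end{cases}
\label{eq:struct}
\end{equation}
For a label step with top span $(i,j)$, it is
\begin{equation}
\dyna(c)=
\begin{cases}
\{\text{\labelx-$X$}\} & \text{if $(i,j)$ is gold, with label $X$,}\\
\{\nolabel\} & \text{if $(i,j)$ is not gold.}
\end{cases}
\label{eq:label}
\end{equation}
At the axiom $\dyna(c)=\{\shift\}$, and at the goal $\dyna(c)=\emptyset$.

Before the goal, $\dyna(c)$ is a nonempty set of legal actions. Indeed,
the cases of Eq.~\eqref{eq:struct} are exhaustive because $(p,q)$ strictly
contains $(i,j)$. If $q>j$ then $j<n$, and if $p<i$ then $\sigma$ is
nonempty. The last step is on the gold span $(0,n)$, so \nolabel\ is not
proposed there.

\subsection{Correctness}
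\label{sec:correctness}

Say that a step \emph{errs} if, after it, the brackets over some span
that it decides differ from those of $\tG$.

\begin{lemma}
\label{lem:err}
A step taken from $c$ errs iff its action is not in $\dyna(c)$.
\end{lemma}

\begin{proof}
For the initial shift and for label steps, this is immediate from
Lemma~\ref{lem:decide}. The spans decided by any other step have had no
label step and so carry no brackets. Such a step therefore errs iff one
of them is gold. By Lemma~\ref{lem:decide}, \shift\ errs iff some member
of $\leftr(c)$ ends at $j$, and \combine\ errs iff some member starts at
$i$. The span $(p,q)=\nextb(c)$ is a member, and every member $(a,b)$
satisfies
\[
a\le p\le i<j\le q\le b.
\]
So \shift\ errs iff $q=j$, and \combine\ errs iff $p=i$. These are
exactly the cases in which Eq.~\eqref{eq:struct} omits them.
\end{proof}

We can now prove the main theorem of \citet[Theorem~2]{cross2016}.

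\begin{theorem}
\label{thm:main}
For every configuration $c$, we have $\dyna(c)=\oracle(c)$.
\end{theorem}

\begin{proof}
At the goal both sets are empty. Otherwise fix a derivation of
$c=\nitem{z}{\sigma}{t}$, and let $E$ be the set of errors of $t$ over the
spans decided so far. Extend the derivation to a run in any way. By
Lemma~\ref{lem:decide}, the errors of the final tree are $E$ together
with those made by the later steps, which decide the remaining spans. By
Lemma~\ref{lem:err}, the error set thus equals $E$ if all later steps
follow $\dyna$, and strictly contains $E$ otherwise.

The second outcome has strictly smaller \Fone. In Eq.~\eqref{eq:f1} it
has larger $e$ and no larger $k$, and the first outcome has $k>0$ because
the gold span $(0,n)$ is still undecided at $c$.

Since $\dyna$ offers a legal action until the goal is reached, each action
in the nonempty set $\dyna(c)$ begins a continuation with the first
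outcome. Every other action leads only to the second. Hence
$\Fone(\tau(c))=\Fone(c)$ iff $\tau\in\dyna(c)$.
\end{proof}

The proof shows that the errors left by following $\dyna$ are shared by
every final tree derivable from $c$. Following $\dyna$ therefore yields
both the most gold brackets and the fewest non-gold brackets, so it also
maximizes recall and precision.

\subsection{Implementation and Complexity}

By Lemma~\ref{lem:err}, it is enough to test which legal actions err. For
each boundary $a$, list the gold spans starting at $a$ by increasing right
endpoint. There are at most $2n-1$ gold spans, and a postorder traversal
of $\tG$ produces all the lists. Since $j$ never decreases, one
forward-moving pointer per list finds the gold label of the top span
$(i,j)$, if it has one.

The action \combine\ errs iff the list of $i$ is nonempty and its last
span ends after $j$. For \shift, maintain the number $N(b)$ of gold spans
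ending at $b$ whose left boundary has not been removed. Then \shift\ errs
iff $N(j)$ is still positive after discounting $(i,j)$ itself. Removing a
boundary takes one decrement for each span in its list, and no boundary
is removed twice. The total work over any run is $O(n)$, which is
amortized $O(1)$ per step.

\section{Related Work}
\label{sec:related}

The parsing system, the oracle, Theorem~\ref{thm:main} and the time bound
are all due to \citet{cross2016}. Their proof is organized around the set
$\mathit{reach}(c)$ of reachable gold brackets and the tree
$t^*(c)=t\cup\mathit{reach}(c)$. We use neither. In our terms,
$\mathit{reach}(c)$ consists of the gold brackets over undecided spans and
$t^*(c)$ is the tree with error set $E$. Its attainability and unique
optimality are thus by-products of the proof above.
\citet{stern2017} adapt the oracle to a top-down parser and refer to
Cross and Huang for the argument.

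Charging an action for the gold items that it rules out is an idea of
\citet{goldberg2012,goldberg2013}; see also \citet{aufrant2018}. Goldberg
and Nivre justify such costs through \emph{arc decomposition}, the
property that compatible arcs which are separately reachable are jointly
reachable. \citet{coavoux2016} carry this property over to constituents.
\citet{fernandez2018,fernandez2019} prove it for top-down, in-order and
non-binary bottom-up parsers, by induction on the number of constituents
and with explicit action sequences for the cases of reachability. Our
proof also charges actions. What we add is the partition in
Lemma~\ref{lem:decide}, which makes the charges account for every error
of every run, so that no decomposition property has to be established.

The closest short argument we know is that of
\citet[Appendix~A]{coavoux2019}, for an extension of the oracle to
discontinuous parsing, a setting we do not treat. Starting from a
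description of the reachable constituents, they check that oracle actions
keep the gold ones reachable. Their observation that a shift can lose only
constituents ending at the current word corresponds to the second row of
Lemma~\ref{lem:decide}, and they use the minimality of $\nextb(c)$ much as
Lemma~\ref{lem:err} does. That argument concerns the optimality of the
oracle's actions. Ours needs no description of what is reachable, and also
shows that all other actions are strictly worse.

\section{Conclusion and Future Work}

The exactness of the structure-label oracle comes down to two facts:
each span is decided by one step, and the oracle allows exactly the steps
that decide correctly. The deduction of Theorem~\ref{thm:main} from these
facts does not depend on how the stack works. It would be interesting to
find a similar partition for top-down and in-order systems, where the
symbol and the extent of a bracket are chosen at different steps.

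\end{document}
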